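# Optimal estimation of spectral sums from a few noiseless matrix entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten norms and other spectral summaries of a low-rank matrix can be estimated from too few entries to complete it. For an incoherent $d\times d$ matrix of rank $r$, Khetan & Oh (2019) showed that order $dr^{1-2/k}$ random entries suffice for the Schatten $k$-norm. Here, we prove that this rate is optimal for every integer $k\ge3$, even for well-conditioned positive semidefinite matrices observed without noise. More generally, we find the exact limiting minimax error for every continuous spectral sum. Suppose that $r=o(d)$, that $d$ is polynomial in $r$, and that the number of entries per row lies well between $r^{1-2/K}$ and $r^{1-2/(K+1)}$. Then the minimax error for $\frac1r\sum_a f(\lambda_a)$ converges to the error of the best uniform approximation of $f$ by a polynomial of degree $K$. A polynomial-time estimator attains this limit.

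## 1 Introduction

Many matrices in machine learning, including similarity matrices and weighted networks, are only partly observed. A rank-$r$ matrix in dimension $d$ has order $dr$ degrees of freedom, and roughly this many random entries suffice to recover it under incoherence assumptions (Candès & Recht, 2009; Recht, 2011). Often, however, one only needs a summary of the spectrum, such as a norm, an effective dimension, or a log-determinant.

Here, we ask how many entries such summaries require. Khetan & Oh (2019) built unbiased estimates of $\operatorname{Tr}[M^k]$ by counting weighted closed walks among the observed entries. For well-conditioned, incoherent, positive semidefinite matrices of sufficiently low rank, they showed that order $dr^{1-2/k}$ entries suffice. Their minimax lower bounds concern structured sampling patterns. To our knowledge, no matching lower bound for random sampling has been published.

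Lower bounds are available in neighboring models, including sketching (Li et al., 2014), chosen entry queries (Balcan et al., 2019), and full observation in Gaussian noise (Thépaut & Verzelen, 2021). The closest techniques come from the study of Wishart matrices. Brennan et al. (2021) determine when a partly observed Wishart matrix resembles independent Gaussian noise, and Chételat & Wells (2019) find a sequence of further transitions in the fully observed case. Comparison with independent noise cannot settle our question, because triangles reveal low rank once each row has more than about $r^{1/3}$ observations.

We first bound the error of an estimator that combines unbiased moment estimates with polynomial approximation. We then show that no estimator improves on it, even by a constant factor in the limiting error. The proof compares two low-rank models directly, in a regime where both can be far from independent noise.

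## 2 Background and Problem Setting

Fix a compact interval $I\subseteq[-1,1]$ of positive length and a constant $\mu\ge2$. Let $\mathcal M$ be the set of symmetric $d\times d$ matrices $M=\sum_{a=1}^r\lambda_au_au_a^{\mathsf T}$, with orthonormal $u_a$ and all $\lambda_a\in I$, such that

$$
\max_i\sum_a|\lambda_a|u_{ai}^2\le\frac{\mu r}{d}
\qquad\text{and}\qquad
\frac1{d^2}\sum_{i\ne j}M_{ij}^4\le\Big(\frac{\mu\sqrt r}{d}\Big)^4. \tag{1}
$$

These are incoherence conditions. The second is an averaged form of the usual entrywise bound $|M_{ij}|\le\mu\sqrt r/d$. Taking $I=[0,1]$ gives positive semidefinite matrices of rank at most $r$. Taking $I=[1/2,1]$ also forces rank exactly $r$ and condition number at most two.

Each entry $M_{ij}$ with $i\le j$ is revealed exactly, independently with a known probability $p$. We write $\Delta=dp$ for the expected number of observations per row, so about $d\Delta/2$ distinct entries are seen. For continuous $f:I\to\mathbb R$, define the *spectral sum* and its minimax error:

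$$
S_f(M)=\frac1r\sum_{a=1}^rf(\lambda_a),
\qquad
\mathcal R(f,\Delta)=\inf_{\hat S}\sup_{M\in\mathcal M}\mathbb E\,|\hat S-S_f(M)|.
$$

Since entries can be discarded at random, $\mathcal R$ is nonincreasing in $\Delta$.

**Asymptotic Regime.** All limits are taken along sequences with

$$
r\to\infty,\qquad d/r\to\infty,\qquad d\le r^A, \tag{2}
$$

where $A$ is any fixed constant. We write $x\ll y$ for $x/y\to0$. Constants $c,C$ may depend on any quantity declared fixed, but never on $d$, $r$ or $\Delta$.

**Polynomial Approximation.** Our results are stated in terms of

$$
E_K(f)=\min_{\gamma_0,\dots,\gamma_K}\ \max_{x\in I}\Big|f(x)-\sum_{k=0}^K\gamma_kx^k\Big|. \tag{3}
$$

We write $E_K(f;J)$ when the maximum is over another interval $J$.

## 3 Results

We begin with the upper bound, which adapts known methods. Our main contribution is the lower bound in section 3.2.

### 3.1 Nonasymptotic bounds on moment-based estimation

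Let $m_k=\operatorname{Tr}[M^k]/r$. We set $\hat m_0=1$, and let $\hat m_1$ be the sum of the observed diagonal entries divided by $rp$.

For $k\ge2$, we split the off-diagonal data into $k$ independent samples. Define $p_k$ by $1-(1-p_k)^k=p$, so that $p_k\ge p/k$. For each observed pair, draw $k$ independent Bernoulli($p_k$) indicators, conditioned on at least one being nonzero. For each unobserved pair, set all $k$ indicators to zero. Unconditionally, all indicators are then independent Bernoulli($p_k$) variables. Let $\hat O_t$ be the symmetric matrix with entry $M_{ij}/p_k$ where the $t$-th indicator is one, and zero elsewhere. Set

$$
\hat m_k=\tfrac1r\operatorname{Tr}[\hat O_1\hat O_2\cdots\hat O_k].
$$

**Lemma 1 (App. A).** *Let $M\in\mathcal M$ and $1\le\Delta\le r\le d$. Then $\mathbb E|\hat m_1-m_1|\le\mu\Delta^{-1/2}$, and for each fixed $k\ge2$,*

$$
\mathbb E|\hat m_k-m_k|\le C\Big(\frac1r\Big(\frac r\Delta\Big)^{k/2}+\frac rd\Big).
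$$

Now take the coefficients that attain (3), and set $\hat S_f=\sum_{k\le K}\gamma_k\hat m_k$. Unbiased spectral moments were used by Kong & Valiant (2017) and Khetan & Oh (2019). Pospisil et al. (2023) likewise multiply independent matrix estimates, and combine the resulting traces through a polynomial with controlled worst-case bias. The triangle inequality gives the following.

**Theorem 1.** *Fix $K\ge2$ and a continuous $f$. Under the assumptions of lemma 1,*

$$
\mathbb E|\hat S_f-S_f(M)|\le E_K(f)+C\Big(\frac1r\Big(\frac r\Delta\Big)^{K/2}+\frac1{\sqrt\Delta}+\frac rd\Big).
$$

The first term in parentheses has a simple interpretation. The observed entries contain about $\Delta^K$ cycles of length $K$, and the product around one cycle has squared signal-to-noise ratio about $r^{2-K}$. Thus, the $K$-th moment becomes visible when $\Delta\gg r^{1-2/K}$.

### 3.2 Failure modes of standard constructions and a lower bound for all estimators

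Could another estimator extract more from the data? The usual way to rule this out is to construct two priors whose spectra have matching moments (Lepski et al., 1999; Cai & Low, 2011). Two obstacles arise here.

First, Gaussian eigenvector models leak information. Suppose that $M=Z\Lambda Z^{\mathsf T}/d$, with $Z$ standard Gaussian and $\Lambda$ diagonal. The fourth cumulant of a rescaled entry $dM_{ij}/\sqrt r$ is $6\operatorname{Tr}[\Lambda^4]/r^2$. When $d\gg r^2$, the histogram of observed entries therefore reveals the fourth spectral moment even at $\Delta=1$. We use factors whose entries are independent along every tree of observations. We then spend a small fraction of the rank on sparse factors that cancel the leak in the histogram.

Second, there is no observation noise to hide a perturbation, and adding independent noise to $M$ would destroy its low rank. We instead spend another small fraction of the rank on several independent Gram matrices. Their observed entries are dependent, but their sum smooths the data enough for the two priors to be compared.

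**Theorem 2 (Lower Bound, App. B).** *Fix $K\ge2$ and a continuous $f$. Under (2), if $\Delta\ll r^{1-2/(K+1)}$, then*

$$
\liminf\mathcal R(f,\Delta)\ge E_K(f).
$$

*This remains true if the entire diagonal of $M$ is revealed.*

### 3.3 The limiting error and the number of entries required

The two bounds meet.

**Theorem 3 (App. B.6).** *Fix a continuous $f$ and assume (2).*

1. *If $K\ge2$ is fixed and $r^{1-2/K}\ll\Delta\ll r^{1-2/(K+1)}$, then $\mathcal R(f,\Delta)\to E_K(f)$.*
2. *Fix $K\ge3$ and $\varepsilon$ with $E_K(f)<\varepsilon<E_{K-1}(f)$. The expected number of entries necessary and sufficient for minimax error $\varepsilon$ is $\Theta(dr^{1-2/K})$.*

If we write $\Delta=r^\alpha$, the limiting error is thus a step function of $\alpha$. Its jumps can occur only at $\frac13,\frac12,\frac35,\frac23,\dots$, whatever the function $f$. Between jumps, polynomially more data gives no improvement in the limit.

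### 3.4 Extension to vanishing error

When $f$ is a power, the error tends to zero above its threshold. The same construction gives the rate.

**Theorem 4 (App. B.6).** *Fix an integer $k\ge3$ and $\beta\in(0,1)$. Assume (2), let $1\le\Delta\le r^{1-\beta}$, and put $\rho=\min\{1,\ r^{k/2-1}\Delta^{-k/2}\}$. If $\rho\gg r/d$, then for large $r$,*

$$
c\rho\le\mathcal R(x^k,\Delta)\le C\rho.
$$

The condition $\rho\gg r/d$ is automatic when $d\ge r^2$, or when $\rho$ is bounded below. Within the range of the theorem, error $\varepsilon$ costs $\Theta(dr^{1-2/k}\varepsilon^{-2/k})$ entries.

## 4 Applications

The approximation errors quoted here are classical (DeVore & Lorentz, 1993).

### 4.1 Schatten norms of positive semidefinite matrices

Let $I=[a,1]$ with $0<a<1$, and let $k\ge3$ be an integer. Then $rm_k$ is the $k$-th power of the Schatten $k$-norm. Since $m_k\in[a^k,1]$, additive and relative errors are comparable. By theorems 1 and 4, consistent estimation is possible if and only if $\Delta\gg r^{1-2/k}$. This shows that the rate of Khetan & Oh (2019) is optimal. On the step just below this threshold, the limiting error is $E_{k-1}(x^k)=2((1-a)/4)^k$.

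### 4.2 Nuclear norms and other nonpolynomial summaries

For the normalized nuclear norm of a symmetric matrix, take $I=[-1,1]$ and $f(x)=|x|$. Here $E_2(f)=E_3(f)=1/8$, so the minimax error tends to $1/8$ throughout $1\ll\Delta\ll\sqrt r$. Since $E_K(f)$ has order $1/K$, a small fixed error $\varepsilon$ costs $dr^{1-\Theta(\varepsilon)}$ entries.

More generally, if $f$ is not a polynomial, then $E_K(f)>0$ for every $K$. Consistent estimation therefore needs at least $dr^{1-o(1)}$ entries. This covers spectral entropy, regularized log-determinants, and ridge effective dimension.

## 5 Discussion

We have determined how accurately each continuous spectral sum can be estimated from a sample that is polynomially smaller than the completion threshold. Polynomial summaries permit polynomial savings over matrix completion. Every other summary permits such savings only at the price of a nonvanishing error, and that error is exactly a best approximation error.

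Our lower bounds require $r=o(d)$ and $d\le r^A$, so they do not cover proportional rank or superpolynomial dimension. We also do not identify the limiting error at the jumps, where $\Delta$ is a constant multiple of $r^{1-2/K}$. Lemmas 3 and 4 below hold for any observation graph whose degrees are a sufficiently small fraction of $r$, so they may be useful for structured sampling designs as well.

## A Appendix: Proof of Lemma 1

By (1) and Cauchy–Schwarz, $|M_{ij}|\le\mu r/d$ for all $i,j$. The estimator $\hat m_1$ is unbiased, and its variance is at most $d(\mu r/d)^2/(r^2p)=\mu^2/\Delta$.

Now let $k\ge2$. Write $M=O+B$, where $B$ is the diagonal part. We have $\|B\|\le\min\{1,\mu r/d\}$ and

$$
\|O\|\le2,\qquad\|O\|_F^2\le r,\qquad\sum_jO_{ij}^2\le(M^2)_{ii}\le\mu r/d.
$$

**Bias.** By independence, $r\,\mathbb E\hat m_k=\operatorname{Tr}[(M-B)^k]$. Each product containing both $M$ and $B$ has trace at most $\|B\|\|M\|_*\le\mu r^2/d$ in absolute value. Also, $|\operatorname{Tr}[B^k]|\le\mu^2r^2/d$. Thus, the bias of $\hat m_k$ is at most $Cr/d$.

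**Fluctuations.** Substitute $\hat O_t=O+X_t$. After cyclic rotation and relabeling, $r\hat m_k-\operatorname{Tr}[O^k]$ is a sum of $2^k-1$ terms of the form

$$
T=\operatorname{Tr}[X_1O^{a_1}\cdots X_mO^{a_m}],\qquad m\ge1,\quad a_t\ge0,\quad\sum_ta_t=k-m.
$$

Split each $X_t$ into its upper and lower triangles. Each triangle has independent centered entries with variance at most $O_{ij}^2/p_k$. Let $V_a$ be the entrywise square of $O^a$. For each of the $2^m$ choices of triangles, different index tuples give orthogonal terms in the trace. Hence,

$$
\mathbb ET^2\le(4/p_k)^m\operatorname{Tr}[V_1V_{a_1}\cdots V_1V_{a_m}].
$$

Bounding operator norms by row sums gives $\|V_1\|\le\mu r/d$ and $\|V_a\|\le4^a$. By (1), $\|V_1\|_F\le\mu^2r/d$.

If $m\ge2$, we use the Frobenius norm for two copies of $V_1$ and the operator norm for all other factors. This gives $\mathbb ET^2\le C(r/\Delta)^m\le C(r/\Delta)^k$.

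If $m=1$, then $a_1=k-1\ge1$. The entries of $O^{k-1}$ are at most $Cr/d$ in absolute value. For $k=2$ this was noted above, and for $k\ge3$ it follows from the bound on the row norms of $O$. Since $\|O^{k-1}\|_F^2\le Cr$, we get $\|V_{k-1}\|_F\le Cr^{3/2}/d$. Therefore,

$$
\mathbb ET^2\le C\frac{r^{5/2}}{d\Delta}\le C\,\frac{r^2}{d}\cdot\frac r\Delta\le C\Big(\frac{r^2}d\Big)^2+C\Big(\frac r\Delta\Big)^k.
$$

Taking square roots, summing, and dividing by $r$ proves the lemma. ∎

## B Appendix: Lower Bound Theory

### B.1 Block models

We use two kinds of random vector.

- A *$q$-block* is uniform on $\{\pm\sqrt q\,e_1,\dots,\pm\sqrt q\,e_q\}\subset\mathbb R^q$. In particular, a 1-block is a random sign.
- A *spherical block* of dimension $s$ is uniform on the sphere of radius $\sqrt s$ in $\mathbb R^s$.

Both are symmetric and isotropic, and both have deterministic norm. Both are also *regular*: for independent copies $\tau,\tau'$, the law of $\langle\tau,\tau'\rangle$ given $\tau$ does not depend on $\tau$.

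A *block model* is a random matrix $M=Z\Lambda Z^{\mathsf T}/d$. The rows $Z_1,\dots,Z_d\in\mathbb R^r$ are i.i.d., and each is a concatenation of independent blocks. The matrix $\Lambda$ is deterministic, diagonal, and constant on each block. We call that constant the *weight* of the block. We put $\theta=r^{-1/2}$ and work with the rescaled entries

$$
Y_{ij}=\theta dM_{ij}=\theta Z_i^{\mathsf T}\Lambda Z_j.
$$

**Lemma 2.** *Suppose that the weights lie in a fixed compact interval $J$ in the interior of $I$, and that the $q$-blocks have bounded size. Under (2), $M\in\mathcal M$ with probability tending to one. For fixed continuous $f$ and fixed $k$,*

$$
S_f(M)=\tfrac1r\operatorname{Tr}[f(\Lambda)]+o_P(1),\qquad
\operatorname{Tr}[M^k]=\operatorname{Tr}[\Lambda^k]+O_P(r^2/d).
$$

*Moreover, every diagonal entry of $M$ equals $\operatorname{Tr}[\Lambda]/d$.*

*Proof.* The last claim holds because blocks have deterministic norms.

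Let $\Sigma=Z^{\mathsf T}Z/d$ and $\Xi=\Sigma-\mathrm{Id}$. For $d\ge r$ independent, centered, isotropic rows with bounded sub-Gaussian norm, $\|\Xi\|\le C\sqrt{r/d}$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.6.1). Our rows satisfy these assumptions.

On this event, $M=U\Sigma^{1/2}\Lambda\Sigma^{1/2}U^{\mathsf T}$, where $U=Z\Sigma^{-1/2}/\sqrt d$ has orthonormal columns. By Weyl's inequality, the $r$ eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ are uniformly within $o(1)$ of those of $\Lambda$. They therefore lie in $I$, and the claim about $S_f$ follows. Each row of $U$ has squared norm $(1+o(1))r/d$, which gives the first condition in (1).

For $i\ne j$, the entry $Y_{ij}$ is a sum of independent symmetric terms with total variance at most one. Spherical blocks contribute nonpositive fourth cumulants, and each $q$-block contributes at most $q^3/r^2$. Thus, $\mathbb EY_{ij}^4\le3+o(1)$. The sum has bounded sub-Gaussian norm, so $\mathbb EY_{ij}^8\le C$. By regularity, entries on distinct unordered pairs are pairwise independent. Chebyshev's inequality gives $d^{-2}\sum_{i\ne j}Y_{ij}^4\le16\le\mu^4$ with probability tending to one. This is the second condition in (1).

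Finally, expand $\operatorname{Tr}[M^k]=\operatorname{Tr}[(\Lambda+\Lambda\Xi)^k]$. The linear term $k\operatorname{Tr}[\Lambda^k\Xi]$ is zero, because $Z_i^{\mathsf T}\Lambda^kZ_i=\operatorname{Tr}[\Lambda^k]$ for every $i$. When $\|\Xi\|\le1$, the higher terms total at most $C\|\Xi\|_F^2$ in absolute value. We conclude using $\mathbb E\|\Xi\|_F^2\le\mathbb E\|Z_1\|^4/d=r^2/d$. ∎

### B.2 Smoothing by low-rank Gram matrices

In this subsection and the next, we fix an integer $L$ and consider a simple graph $G$ on $\{1,\dots,d\}$ with degrees at most $D$, where $D\ge1$. Vectors in $\mathbb R^G$ are indexed by its edges.

For a polynomial $Q$ in variables $(T_e)_{e\in G}$, let $\|Q\|$ be the Euclidean norm of its coefficients. Let $Q(\partial)$ be the differential operator obtained by replacing each $T_e$ with $\partial_e$.

Fix $\eta>0$ and $\lambda_0\ne0$. Take $L+1$ spherical blocks, each with weight $\lambda_0$ and dimension $s=\lfloor\eta r/(L+1)\rfloor$. Let $N=N^{(1)}+\dots+N^{(L+1)}\in\mathbb R^G$ be their contribution to $(Y_e)_{e\in G}$.

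**Lemma 3.** *Suppose that $s\ge\max\{2D,12\}$. Let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$, and set $g(h)=\mathbb E\varphi(h+N)$. For every homogeneous $Q$ of degree at most $L+1$,*

$$
\sup_h|Q(\partial)g(h)|\le C\|Q\|. \tag{4}
$$

*The constant does not depend on $G$ or $\varphi$.*

We place one derivative on each independent summand. This device is familiar from work on Fisher information of convolutions (e.g. Bobkov et al., 2014).

*Proof.* Consider one summand, $N^{(1)}_{ij}=\theta\lambda_0s\langle X_i,X_j\rangle$, where the $X_i$ are independent uniform unit vectors. Fix an edge $e=\{i,j\}$ with $i<j$. Let $\mathcal W$ be the span of the vectors $X_l$ over the neighbors $l\ne j$ of $i$. Its orthogonal complement almost surely has dimension $s'=s-\deg(i)+1\ge s/2$. Let $X_i^\perp,X_j^\perp$ be the projections onto this complement, and let $u$ be the cosine of the angle between them.

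Condition on all $X_l$ with $l\ne i$, and on the projection of $X_i$ onto $\mathcal W$. This fixes every coordinate of $N^{(1)}$ except

$$
N^{(1)}_e=\text{const}+\theta\lambda_0s\,\|X_i^\perp\|\|X_j^\perp\|\,u.
$$

It also fixes both norms, and $u$ has conditional density proportional to $(1-u^2)^{(s'-3)/2}$. Integrating by parts in $u$ gives, for smooth compactly supported $\psi$,

$$
\mathbb E\,\partial_e\psi(N^{(1)})=\mathbb E[\psi(N^{(1)})\sigma_e],
\qquad
\sigma_e=\frac{(s'-3)\,u}{(1-u^2)\,\theta\lambda_0s\,\|X_i^\perp\|\|X_j^\perp\|}.
$$

Beta integrals give

$$
\mathbb E\frac{(s'-3)^2u^2}{(1-u^2)^2}=\frac{(s'-2)(s'-3)}{s'-5}\le2s,
\qquad
\mathbb E\big[\|X_i^\perp\|^{-2}\mid\mathcal W\big]=\frac{s-2}{s'-2}\le3.
$$

Given $\mathcal W$, the two norms are independent and identically distributed. Thus, $\mathbb E\sigma_e^2\le18r/(\lambda_0^2s)\le C$.

Replacing $X_v$ by $-X_v$ changes the sign of $\sigma_e$ if $v\in e$, and leaves it unchanged otherwise. For distinct edges $e,e'$, flip a vertex that lies in exactly one of them. This shows that $\mathbb E[\sigma_e\sigma_{e'}]=0$.

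Write $Q=\sum Q_{e_1\dots e_\ell}T_{e_1}\cdots T_{e_\ell}$, choosing one ordering for each monomial. Integrate by parts once in each of the first $\ell$ summands:

$$
Q(\partial)g(h)=\mathbb E\Big[\varphi(h+N)\sum Q_{e_1\dots e_\ell}\,\sigma^{(1)}_{e_1}\cdots\sigma^{(\ell)}_{e_\ell}\Big].
$$

By independence of the summands, the products are orthogonal, and each has second moment at most $C^\ell$. Cauchy–Schwarz gives (4). ∎

### B.3 A cumulant expansion

Fix $q$, let $\tau_1,\dots,\tau_d$ be independent $q$-blocks, and define $H\in\mathbb R^G$ by $H_{ij}=\langle\tau_i,\tau_j\rangle$. Let $\kappa_{\ell,q}(T)$ be the $\ell$-th cumulant of $\langle T,H\rangle$. It is a homogeneous polynomial of degree $\ell$.

The vector $\theta H$ can have very large norm, so we cannot Taylor expand in it directly. However, resampling one vertex changes it by only $O(\sqrt{D/r})$. We exploit this through an expansion in the style of Stein's method (Barbour, 1986).

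**Lemma 4.** *If a smooth function $g$ satisfies (4), then for every real $x$,*

$$
\frac{\mathrm d}{\mathrm dx}\mathbb Eg(xH)=\sum_{\ell=1}^L\frac{x^{\ell-1}}{(\ell-1)!}\,\mathbb E[(\kappa_{\ell,q}(\partial)g)(xH)]+O\big(d\,|x|^LD^{(L+1)/2}\big). \tag{5}
$$

*Let $\mathcal C_\ell(G)$ count the connected subgraphs of $G$ that have at most $\ell$ edges and contain a cycle. Let $c_\ell(q)$ be the $\ell$-th cumulant of a single $H_e$. Then for $\ell\le L$,*

$$
\kappa_{\ell,q}(T)=c_\ell(q)\sum_eT_e^\ell+W_{\ell,q}(T),
\qquad\|W_{\ell,q}\|^2\le C\,\mathcal C_\ell(G). \tag{6}
$$

*Proof.* For a function $P$ of $\tau$, define the martingale differences

$$
\Gamma_iP=\mathbb E[P\mid\tau_1,\dots,\tau_i]-\mathbb E[P\mid\tau_1,\dots,\tau_{i-1}].
$$

They sum to $P-\mathbb EP$, and $\Gamma_iP$ averages to zero over $\tau_i$ with all other variables fixed.

Let $H+\delta_i$ be the value of $H$ after $\tau_i$ is replaced by an independent copy, and let $\mathbb E'$ average over that copy. The vector $\delta_i$ is supported on the edges at $i$, and its entries are at most $2q$ in absolute value. Define homogeneous polynomials in $T$, with coefficients depending on $\tau$, by

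$$
P_1=\langle T,H\rangle,\qquad
P_\ell=-\sum_{m=1}^{\ell-1}\frac1{m!}\sum_i(\Gamma_iP_{\ell-m})\,\mathbb E'\langle T,\delta_i\rangle^m\quad(\ell\ge2). \tag{7}
$$

*Locality.* Identify each monomial with a multigraph on the edges of $G$. We claim that only connected multigraphs occur in $P_\ell$. We also claim that each coefficient is bounded by a constant and depends only on the variables $\tau_v$ at the vertices of its multigraph.

This holds for $\ell=1$. If it holds for $P_j$, then $\Gamma_iP_j$ has the same properties, and contains only multigraphs through $i$. Multiplication by $\mathbb E'\langle T,\delta_i\rangle^m$ attaches edges at $i$, with bounded coefficients that depend only on their endpoints. A given multigraph arises in (7) in a bounded number of ways. The claims follow by induction.

*Expansion.* Since $H+\delta_i$ does not depend on $\tau_i$,

$$
\mathbb E\big[((\Gamma_iP_j)(\partial)g)(xH+x\delta_i)\big]=0.
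$$

For $j\le L$, Taylor expansion around $xH$ gives

$$
0=\sum_{m=0}^{L-j}\frac{x^m}{m!}\,\mathbb E\Big[\big(\{(\Gamma_iP_j)\langle T,\delta_i\rangle^m\}(\partial)g\big)(xH)\Big]+R_{ij}. \tag{8}
$$

The remainder involves the polynomial $(\Gamma_iP_j)\langle T,\delta_i\rangle^{L-j+1}$. It has bounded coefficients, and its monomials are connected multigraphs through $i$ with $L+1$ edges. There are at most $CD^{L+1}$ of these. Hence (4) gives

$$
|R_{ij}|\le C|x|^{L-j+1}D^{(L+1)/2}.
$$

Multiply (8) by $x^{j-1}$, and sum over all $i$ and $j\le L$. The terms with $m=0$ contribute the polynomial $\sum_{j\le L}x^{j-1}(P_j-\mathbb EP_j)$. By (7), the terms with $m\ge1$ contribute $-\sum_{\ell=2}^Lx^{\ell-1}P_\ell$. After cancellation,

$$
\mathbb E[(P_1(\partial)g)(xH)]=\sum_{j=1}^Lx^{j-1}\mathbb E[((\mathbb EP_j)(\partial)g)(xH)]-\sum_{i,j}x^{j-1}R_{ij}. \tag{9}
$$

The left side is $\frac{\mathrm d}{\mathrm dx}\mathbb Eg(xH)$.

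To identify $\mathbb EP_j$, note that the identity (9) holds for any smooth $g$. Take $g(h)=e^{\langle t,h\rangle}$, keep $G$ and $t$ fixed, and let $x\to0$. Dividing by $\mathbb Ee^{x\langle t,H\rangle}$ yields

$$
\frac{\mathrm d}{\mathrm dx}\log\mathbb Ee^{x\langle t,H\rangle}=\sum_{j\le L}x^{j-1}\mathbb EP_j(t)+O(x^L).
$$

Thus, $\mathbb EP_j=\kappa_{j,q}/(j-1)!$, which proves (5).

*Trees.* We now know that $\kappa_{\ell,q}$ has bounded coefficients and is supported on connected multigraphs. Each coefficient is a multiple of the joint cumulant of the corresponding variables $H_e$. If the distinct edges form a tree, their variables are independent, as follows from regularity by removing leaves one at a time. The joint cumulant therefore vanishes when that tree has at least two edges.

Every remaining monomial is either a power of one edge or contains a cycle. Each subgraph supports a bounded number of monomials of degree $\ell$, so (6) follows. ∎

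### B.4 Paths with linear power sums

We will move the block weights continuously from one spectrum to the other. The following lemma keeps their power sums exactly under control along the way.

**Lemma 5.** *Fix $L$ and a compact interval $J$ of positive length. Fix finitely supported nonnegative measures $\nu_0,\nu_1$ on $J$ with the same mass $w$. For each $n\ge1$, there is a continuous, piecewise smooth path $a:[0,1]\to J^{n'}$ with $n'\le nw+C$ such that:*

1. *$\frac{\mathrm d}{\mathrm dt}\sum_ba_b(t)^\ell=n\int x^\ell\,\mathrm d(\nu_1-\nu_0)$ for $1\le\ell\le L$;*
2. *$\sum_b\int_0^1|a_b'(t)|\,\mathrm dt\le Cn$;*
3. *$\big|\sum_b[f(a_b(1))-f(a_b(0))]-n\int f\,\mathrm d(\nu_1-\nu_0)\big|\le C\|f\|_\infty$ for every bounded $f$.*

*The constant $C$ does not depend on $n$.*

*Proof.* Couple the two measures to write $\nu_1-\nu_0=\sum_vw_v(\delta_{y_v}-\delta_{x_v})$, a finite sum of differences of point masses with $w_v>0$ and $\sum_vw_v=w$. For each $v$, introduce the coordinates

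$$
x_v+(y_v-x_v)\min\{1,\max\{0,\ nw_vt-b\}\},\qquad b=0,\dots,\lceil nw_v\rceil-1.
$$

For each $v$, at most one coordinate is in transit at any time. The changes in the first $L$ power sums since time zero therefore exceed their linear targets by a vector $e(t)$ with $\|e(t)\|\le C$ and $\|e'(t)\|\le Cn$.

Let $z\in\mathbb R^L$ have distinct coordinates in the interior of $J$. The map $\pi(z)=(\sum_uz_u^\ell)_{\ell=1}^L$ has an invertible Jacobian at $z$, by the Vandermonde formula. It thus has a smooth local inverse on a closed ball around $\pi(z)$, with values in $J^L$. Choose a constant integer $B$ so large that $\pi(z)-e(t)/B$ always lies in this ball, and append $B$ copies of $\pi^{-1}(\pi(z)-e(t)/B)$.

These coordinates cancel $e(t)$, giving item 1, and their total speed is at most $Cn$, giving item 2. For each $v$, exactly $\lfloor nw_v\rfloor$ coordinates complete the trip from $x_v$ to $y_v$. Only a bounded number of other coordinates exist, which gives item 3. ∎

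### B.5 Two indistinguishable block models

**Proposition 1.** *Fix $K\ge2$, $\beta\in(0,1)$, $\eta\in(0,1/3)$, and a compact interval $J$ of positive length in the interior of $I$. Fix finitely supported probability measures $\nu_0,\nu_1$ on $J$ whose first $K$ moments agree, and put $\xi=\nu_1-\nu_0$. Assume (2), and let $1\le\Delta\le r^{1-\beta}$ and $1\le n\le(1-3\eta)r$.*

*For large $r$, there are two block models that satisfy the hypotheses of lemma 2, with weight matrices $\Lambda_0,\Lambda_1$, such that for every bounded $f$,*

$$
\Big|\operatorname{Tr}[f(\Lambda_1)]-\operatorname{Tr}[f(\Lambda_0)]-n\int f\,\mathrm d\xi\Big|\le(\eta n+C)\|f\|_\infty. \tag{10}
$$

*The two laws of the observed data, including the whole diagonal, have total variation distance*

$$
\mathrm{TV}\le Cn(\Delta/r)^{(K+1)/2}+o(1). \tag{11}
$$

*The constants do not depend on $n$.*

*Proof.* Fix $L>K$ with $\beta(L+1)/2>A+1$. Write $\xi_\ell=\int x^\ell\,\mathrm d\xi$, and use the same notation for other signed measures.

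*Step 1: cancelling the cumulants of a single entry.* For a $q$-block, the odd moments of $H_e$ vanish, and $\mathbb EH_e^\ell=q^{\ell-1}$ for even $\ell\ge2$. Thus, $c_\ell(q)=0$ for odd $\ell$, while for even $\ell$ we have $c_\ell(q)=q^{\ell-1}(1+O(1/q))$ as $q\to\infty$.

Fix $L+1$ distinct points of $J$. For large $q$, let $\zeta$ be the signed measure on these points with total mass zero and moments

$$
\zeta_\ell=\begin{cases}-\xi_\ell\,c_\ell(1)/c_\ell(q),&\ell\text{ even},\\0,&\ell\text{ odd},\end{cases}\qquad1\le\ell\le L.
$$

By construction,

$$
\xi_\ell=\zeta_\ell=0\quad(\ell\le K),
\qquad
\xi_\ell c_\ell(1)+\zeta_\ell c_\ell(q)=0\quad(\ell\le L). \tag{12}
$$

Since $\xi_2=0$, all the prescribed moments of $\zeta$ are $O(q^{-3})$. The Vandermonde system does not depend on $q$, so the total variation norm $\|\zeta\|$ is also $O(q^{-3})$. We fix $q$ so large that $q\|\zeta\|\le\eta$.

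*Step 2: a path of models.* Apply lemma 5 to $(\nu_0,\nu_1)$ to obtain a path $a(t)$. Apply it to the negative and positive parts $(\zeta^-,\zeta^+)$ to obtain a path $\tilde a(t)$. Fix a nonzero $\lambda_0\in J$. The model at time $t$ consists of:

- one 1-block for each coordinate of $a(t)$, with that coordinate as its weight;
- one $q$-block for each coordinate of $\tilde a(t)$, with that coordinate as its weight;
- the $L+1$ spherical blocks of lemma 3;
- extra 1-blocks of weight $\lambda_0$, to bring the dimension to $r$.

The first three groups have total dimension at most $n+\eta n+\eta r+C$, which is below $r$ for large $r$. Let $\Lambda_t$ be the weight matrix. Item 3 of lemma 5 and the bound $q\|\zeta\|\le\eta$ give (10).

Since $\xi_1=\zeta_1=0$, the trace of $\Lambda_t$ is constant. By lemma 2, the diagonal of $M$ is deterministic and the same for all $t$. It remains to compare the off-diagonal data.

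*Step 3: differentiating along the path.* Condition on the graph $G$ of observed off-diagonal pairs, which is independent of $M$. By Chernoff's inequality, its degrees are at most $D=2r^{1-\beta}$, except with probability at most $de^{-r^{1-\beta}/3}=o(1)$. For such $G$ and large $r$, lemma 3 applies.

Take $\varphi$ and $g$ as in that lemma. Let $Y^\circ(t)$ be the contribution of the nonspherical blocks to the rescaled observations $Y(t)\in\mathbb R^G$, and put

$$
\Phi(t)=\mathbb E\varphi(Y(t))=\mathbb Eg(Y^\circ(t)).
$$

We differentiate one block at a time. Averaging $g$ over the other blocks preserves (4), so (5) applies, with $x$ equal to $\theta$ times the weight of the block. The resulting expectation $\mathbb E[(\kappa_{\ell,1}(\partial)g)(Y^\circ(t))]$ is the same for all 1-blocks. By item 1 of lemma 5, its total coefficient is

$$
\sum_b\frac{\theta a_b'(t)\,(\theta a_b(t))^{\ell-1}}{(\ell-1)!}=\frac{\theta^\ell}{\ell!}\,n\xi_\ell.
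$$

The same calculation applies to the $q$-blocks, with $\zeta_\ell$ in place of $\xi_\ell$. Therefore,

$$
\Phi'(t)=n\sum_{\ell=1}^L\frac{\theta^\ell}{\ell!}\,\mathbb E\Big[\big(\{\xi_\ell\kappa_{\ell,1}+\zeta_\ell\kappa_{\ell,q}\}(\partial)g\big)(Y^\circ(t))\Big]+\operatorname{err}(t).
$$

By item 2 of lemma 5, $\int_0^1|\operatorname{err}(t)|\,\mathrm dt\le Cnd\,(D/r)^{(L+1)/2}$. This is $o(1)$ by our choice of $L$.

By (12), the terms with $\ell\le K$ vanish. In the other terms, the single-edge parts of (6) cancel. Applying (4) to what remains gives

$$
|\Phi(1)-\Phi(0)|\le Cn\sum_{\ell=K+1}^Lr^{-\ell/2}\sqrt{\mathcal C_\ell(G)}+o(1).
$$

The bound is uniform in $\varphi$, so it also bounds the total variation distance given $G$.

*Step 4: averaging over the sample.* A connected graph with $m$ edges that contains a cycle has at most $m$ vertices. Its expected number of copies in $G$ is therefore at most $d^mp^m=\Delta^m$. Thus, $\mathbb E\,\mathcal C_\ell(G)\le C\Delta^\ell$. Jensen's inequality and $\Delta\le r$ now give (11). ∎

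### B.6 Proofs of theorems 2, 3 and 4

We use two standard facts.

First, for continuous $f$, there are finitely supported probability measures $\nu_0,\nu_1$ on $J$ whose first $K$ moments agree and for which

$$
\int f\,\mathrm d(\nu_1-\nu_0)=2E_K(f;J). \tag{13}
$$

Indeed, by Chebyshev's alternation theorem, the best approximation error takes alternating values $\pm E_K(f;J)$ at $K+2$ points. The divided difference on those points has alternating weights and annihilates polynomials of degree at most $K$. Its normalized positive and negative parts give the two measures.

Second, suppose that two priors on $\mathcal M$ place $S_f$ within $\delta$ of the values $v_0$ and $v_1$, respectively. Integrating the inequality $|\hat S-v_0|+|\hat S-v_1|\ge|v_1-v_0|$ against the minimum of the two data laws gives

$$
\mathcal R(f,\Delta)\ge\tfrac12|v_1-v_0|(1-\mathrm{TV})-\delta. \tag{14}
$$

If the priors meet these requirements only with probability $1-o(1)$, we condition on that event. This changes $\mathrm{TV}$ by $o(1)$.

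**Proof of theorem 2.** By monotonicity, we may assume that $\Delta\ge1$. Fix $J$ and $\eta$ as in proposition 1. Apply that proposition with the measures in (13), $\beta=2/(K+1)$, and $n=\lfloor(1-3\eta)r\rfloor$. The assumption on $\Delta$ makes the right side of (11) tend to zero.

By lemma 2, we can use (14) with $v_t=\operatorname{Tr}[f(\Lambda_t)]/r$ and $\delta=o(1)$. Together with (10), this gives

$$
\liminf\mathcal R(f,\Delta)\ge(1-3\eta)\big(E_K(f;J)-\tfrac\eta2\|f\|_\infty\big).
$$

Now let $\eta\to0$ and let $J$ increase to $I$. An affine change of variables and the uniform continuity of $f$ show that $E_K(f;J)\to E_K(f)$. ∎

**Proof of theorem 3.** Item 1 combines theorems 1 and 2.

For item 2, take $\Delta=C_1r^{1-2/K}$. Theorem 1 gives error at most $E_K(f)+CC_1^{-K/2}+o(1)$, which is eventually below $\varepsilon$ if the constant $C_1$ is large. Conversely, suppose that no lower bound of the form $\Delta\ge cr^{1-2/K}$ held for large $r$. Then error $\varepsilon$ would be attainable along a subsequence with $\Delta\ll r^{1-2/K}$. This contradicts theorem 2, applied with $K-1$ in place of $K$. ∎

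**Proof of theorem 4.** The upper bound follows from lemma 1, using the estimator zero when $\rho=1$.

For the lower bound, fix $J$, and take the measures in (13) for $f(x)=x^k$ and $K=k-1$. Put $b=2E_{k-1}(x^k;J)>0$, and fix $0<\eta<\min\{b/2,1/3\}$. Let $n=\lfloor c_1\rho r\rfloor$, where $c_1$ is a small constant. Since $\rho r=\min\{r,(r/\Delta)^{k/2}\}$, we have $n\to\infty$, and (11) gives $\mathrm{TV}\le1/2$ for large $r$.

By (10), the values $v_t=\operatorname{Tr}[\Lambda_t^k]/r$ differ by at least $(nb/2-C)/r\ge c\rho$. By lemma 2 and the assumption $\rho\gg r/d$, we can take $\delta=o(\rho)$ in (14). This gives $\mathcal R(x^k,\Delta)\ge c\rho$ for large $r$. ∎
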